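\documentclass[12pt,a4paper,leqno]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\de}{\mathop{}\!\mathrm{d}}
\newcommand{\g}{\gamma}

\title{On Common Support and Bidder Rents \\ in Sequential Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\citet[hereafter BP]{BP} show that the regularity assumptions of \citet[hereafter ES]{ES} cannot hold when the conditional valuation distributions share a bounded support. They point out that a monotone virtual value can be assumed instead. We ask what a common support and a monotone virtual value imply about who gets the surplus. We fix a valuation distribution with a positive, continuously differentiable density on $[0,1]$, and we vary what symmetric, independent bidders know when they contract with a seller whose cost is zero. First, we let supports vary with the type. We construct a stochastically ordered signal under which, for every number of bidders, an efficient auction is optimal and earns only the static Myerson revenue. No signal is better for the bidders. Second, with a common support and at least two bidders, we give a formula for the supremum of the rents that an efficient optimal auction can leave. Requiring a monotone virtual value does not lower this supremum, provided that types may be unbounded above. Third, again with at least two bidders, we determine the valuation distributions for which such regular signals can approach the bidders' best outcome.

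There are $n$ bidders and one good. Each valuation $V$ has distribution $G$, whose density $g$ is strictly positive and continuously differentiable on $[0,1]$. A \emph{signal} is a distribution $F$ of types $v$, together with conditional valuation distributions $H_v$ satisfying $\int H_v \de F(v) = G$. The pairs $(v_i,V_i)$ are independent and identically distributed across bidders. Each bidder learns his type, decides whether to participate, and makes a confidential report. He then learns his valuation and reports again. The seller knows the signal and commits to a Bayesian incentive compatible mechanism, which may be stochastic.

Fix one bidder. Let $x_v(V)$ be his probability of winning after the reports $v$ and $V$, and let $U(v)$ be the expected utility of type $v$. The constraints are that each $x_v$ is weakly increasing on $[0,1]$, that $U \geq 0$, and that
\begin{equation} \label{eq:IC}
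  U(v') \geq U(v) + \int_0^1 x_v(V) \, [H_v(V) - H_{v'}(V)] \de V
\end{equation}
for all types $v$ and $v'$.\footnote{As usual, it costs nothing to define $x_v$ outside the support of $H_v$. A bidder with such a valuation is assigned his favorite among the probability--payment pairs available after the report $v$, or their limits.} A mechanism is \emph{optimal} if it maximizes expected revenue. It is \emph{efficient} if the good almost surely goes to a bidder with the highest valuation, which we denote by $\hat V$. Its \emph{rent} is the sum of the bidders' ex ante utilities.

We compare three classes of signals. A signal is \emph{ordered} if its types are real numbers and $H_v(V)$ is weakly decreasing in $v$. It has \emph{common support} if every $H_v$ has a strictly positive density $h_v$ on $(0,1)$. It is \emph{regular} if it satisfies the standing assumptions of BP\footnote{Namely: the types form an interval from $\underline v$ to $\bar v$, with a continuous density $f$ that is positive in the interior; each $h_v$ is continuous and positive on $(0,1)$; and for $V \in (0,1)$, the derivative $\partial H_v(V)/\partial v$ is continuous in $v$, strictly negative, and dominated by an integrable function of $V$. Unlike BP, we allow $\bar v = \infty$, and our constructions use this.} and the virtual value
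\[
  \psi(v,V) = V + \frac{1-F(v)}{f(v)} \, \frac{\partial H_v(V)/\partial v}{h_v(V)}
\]
is weakly increasing in each argument. Regular signals are ordered and have common support, and they are solved as in ES. By the envelope theorem, $\E[U] = U(\underline v) + \E[(V-\psi)\,x_v(V)]$. Every allocation rule that is weakly increasing in $v$ and $V$ can be implemented with $U(\underline v)=0$. Hence the optimal revenue is $\E \max\{0,\psi_1,\dots,\psi_n\}$, and every optimal mechanism maximizes the virtual surplus almost surely.

One bound holds for every signal. Let $\varphi(V) = V - (1-G(V))/g(V)$, let $\bar\varphi$ be the positive part of its ironed version, and put
\[
  \g^\circ(V) = V - \bar\varphi(V).
\]
The seller can earn $\E[\bar\varphi(\hat V)]$ by waiting and running the auction of \citet{Myerson}. The total surplus is at most $\E[\hat V]$. So no optimal mechanism leaves a rent above $\E[\g^\circ(\hat V)]$. Ordered signals attain this bound, and every smaller rent, without any loss of efficiency.

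\begin{prop}[Varying supports] \label{res:varying}
For each $\theta \in [0,1]$, there is an ordered signal under which, for every $n \geq 1$, some optimal mechanism is efficient and leaves the rent $\theta \E[\g^\circ(\hat V)]$. If $\theta<1$, then every optimal mechanism has these properties.
\end{prop}

For a single buyer, these payoffs were obtained by \citet{vW17,vW24}, who also characterizes the inefficient divisions of the surplus. That is the closest earlier work. The contribution of Proposition~\ref{res:varying} is to allow competition, and to do so with ordered signals. With competition, the seller must be willing not only to sell but also to rank the bidders by their valuations, even where Myerson's auction would pool them.\footnote{The benchmark of efficient trade at the static revenue comes from \citet{BBM}, where the signal goes to the seller. In that model, \citet{ABMW} show that the benchmark need not be attainable with several bidders. \citet{RS} and \citet{CY} design the signals of buyers who learn nothing further. \citet{HK} and \citet{Sanguanmoo} study refund contracts that are robust to a single buyer's early signal.}

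Here is the idea. As BP stress, the labels of the types are arbitrary, so let $v$ be standard exponential. Then $V - \psi$ is the speed at which the quantiles of $H_v$ rise with $v$. The seller will rank the bidders by their valuations if this speed is a function $\g(V)$ of the valuation alone and $V - \g(V)$ is increasing. Averaging the equation $\partial H_v/\partial v = -\g h_v$ over types gives
\begin{equation} \label{eq:lowest}
  H_0 = G + \g g .
\end{equation}
For $\g = \g^\circ$, the right side need not be a distribution function. We therefore let valuations jump over gaps in the support, at the same average speed.\footnote{\citet{Carroll} also uses a Markov chain to build a type distribution that delivers ironed virtual values, in a static problem with many goods.} A jump gives higher types extra rent if the probability of winning rises inside the gap. But a type whose valuation never falls in the gap can be given a flat probability there, at no cost in efficiency. We make the gaps close as the type rises, which keeps the allocation monotone.

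A common support leaves no gaps, and then \eqref{eq:lowest} becomes a real constraint. Call a function $\g$ on $(0,1)$ \emph{admissible} if $V - \g(V)$ is nonnegative and weakly increasing, and $G + \g g$ is weakly increasing with values in $[0,1]$. There is a greatest admissible function. For $s \in (0,1)$, let $\beta(s) = -2g(s)/g'(s)$ if $g'(s)<0$, and let $\beta(s) = \infty$ otherwise. Let $\beta(0)=\beta(1)=0$. The greatest admissible function is
\[
  \g^*(V) = \min \left\{ \min_{s \leq V} \, \bigl[\beta(s) + V - s\bigr], \;\; \min_{s \geq V} \frac{\beta(s) g(s) + G(s) - G(V)}{g(V)} \right\}.
\]

\begin{prop}[Common support] \label{res:common}
Let $n \geq 2$. Under any signal with common support, every efficient optimal mechanism leaves a rent of at most $\E[\g^*(\hat V)]$. Conversely, for each number strictly between $0$ and $\E[\g^*(\hat V)]$, there is a regular signal under which every optimal mechanism is efficient and leaves that rent.
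\end{prop}

The upper bound requires neither order nor smoothness of the signal. Thus, among efficient outcomes, regularity excludes nothing that a common support has not already excluded, apart from the endpoints of the range of rents.

If $G$ is uniform, then $\g^* = \g^\circ = \min\{V,1-V\}$. Two bidders can then obtain a rent close to $1/4$ under a regular signal, compared with $1/6$ if they know their valuations from the start. Now let $g(V) = 1 + k^{-1/2}\sin(2\pi k V)$ for an integer $k \geq 2$. At the odd multiples of $1/(2k)$, we have $\beta = 1/(\pi\sqrt{k})$, so $\g^* \leq 1/k + 1/(\pi \sqrt{k})$. As $k$ grows, the largest rent in Proposition~\ref{res:varying} tends to $1/4$, while the bound in Proposition~\ref{res:common} tends to $0$.

For regular signals, the bound survives a vanishing amount of inefficiency. This lets us say exactly when regularity hurts the bidders. Let $p^*$ be any maximizer of $p(1-G(p))$.

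\begin{prop}[When regularity lowers rents] \label{res:regular}
Let $n \geq 2$.
\begin{enumerate}
\item[(i)] Along any sequence of regular signals and optimal mechanisms whose total surplus converges to $\E[\hat V]$, the limit superior of the rent is at most $\E[\g^*(\hat V)]$.
\item[(ii)] The supremum of the rent over all regular signals and optimal mechanisms equals $\E[\g^\circ(\hat V)]$ if and only if $p(1-G(p))$ is concave on $[0,p^*]$ and $\varphi$ is weakly increasing on $[p^*,1]$.
\end{enumerate}
\end{prop}

The condition in (ii) holds if $\varphi$ is weakly increasing on all of $[0,1]$.\footnote{In that case $-g' \leq 2g^2/(1-G)$, and $pg(p) \leq 1-G(p)$ for $p \leq p^*$. So the second derivative $-2g(p) - pg'(p)$ is nonpositive on $[0,p^*]$.} When the condition fails, regular signals keep the bidders a fixed distance from their best outcome. We do not identify the best regular signal in that case, since it might induce an inefficient auction. We also make no claim about nearly efficient auctions under signals that have common support but are not regular.

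\appendix
\section{Proofs}

Throughout, $x^*(V) = G(V)^{n-1}$ is the efficient probability of winning. The \emph{revenue curve} consists of the points $(1-G(p),\, p(1-G(p)))$ for $p \in [0,1]$. Let $\hat R$ be the least concave, weakly increasing function above it. Then $\hat R(0)=0$ and $\bar\varphi(V) = \hat R'(1-G(V))$. The revenue curve is continuously differentiable, so $\bar\varphi$ is continuous. The slope of a chord of the revenue curve is at most the lower of the two prices, so $0 \leq \bar\varphi(V) \leq V$.

\subsection{Finitely many valuations}

Given a path of distributions $(H_v)_{v \geq 0}$, let $\Sigma_v$ be the closure of the union of the supports of $H_s$ over $s \leq v$.

\begin{lem} \label{res:finite}
Let $V_1<\dots<V_J$ be points of $[0,1]$ with probabilities $g_j>0$. Let $\g_j = \g(V_j) \geq 0$ be such that $\psi_j = V_j - \g_j$ is weakly increasing in $j$ and
\[
  o_j := \sum_{i \geq j} (\psi_i - V_j)\, g_i \geq 0 \qquad \text{for all } j.
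\]
Then there is a stochastically increasing path $(H_v)_{v \geq 0}$ of distributions on these points with the following properties. The mixture $\int_0^\infty e^{-v} H_v \de v$ has probabilities $g_j$. For all $v<v'$ and all weakly increasing $x \colon [0,1] \to [0,1]$,
\begin{equation} \label{eq:speed}
  \int_0^1 x \, (H_v - H_{v'}) \de V \;\geq\; \int_v^{v'} \!\! \int x \g \de H_s \de s .
\end{equation}
Equality holds if $x$ is a right-continuous step function whose jumps all lie in $\Sigma_v$.
\end{lem}

\begin{proof}
Write $h_j(v)$ for the probability that $H_v$ assigns to $V_j$. Define
\begin{gather*}
  m_j(v) = g_j - \int_0^v e^{-s} h_j(s) \de s,
  \qquad
  C_j(v) = \sum_{i \geq j} (V_i - V_j)\, h_i(v), \\
  \sigma_j(v) = \sum_{i \geq j} (\psi_i - V_j)\, m_i(v) - e^{-v} C_j(v).
\end{gather*}
Call $j$ \emph{active} at $v$ if $\sigma_j(v)=0$. We build the path so that every $\sigma_j$ stays nonnegative, active indices remain active, and only active indices carry probability. Then we show that each $m_j(v)$ tends to $0$.

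\emph{The lowest type.} Since $o_J = -\g_J g_J \geq 0$, we have $\g_J = o_J = 0$. Also,
\[
  o_j + V_j = \sum_{i \geq j} \psi_i g_i + V_j \sum_{i<j} g_i \geq \sum_i \psi_i g_i = o_1 + V_1 .
\]
Let $c$ be the greatest convex minorant of the map $V_j \mapsto o_j$. It lies above $\max\{0,\, o_1 + V_1 - V\}$ and agrees with $o_j$ at $j=1$ and $j=J$. So its slopes lie in $[-1,0]$. Choose $H_0$ so that the probability strictly above $V_j$ is minus the slope of $c$ on $[V_j,V_{j+1}]$. Then $C_j(0) = c(V_j)$, and $\sigma_j(0) = o_j - c(V_j) \geq 0$. The indices $1$ and $J$ are active. Any other index that carries probability is a kink of $c$, so it is active too.

\emph{The path.} For an active $j<J$, let $j^+$ be the next active index. Let $H_v$ evolve as the law of a continuous-time Markov chain that jumps from $V_j$ to $V_{j^+}$ at rate $\g_j/(V_{j^+} - V_j)$. Run the chain until some inactive $\sigma_j$ reaches $0$, then enlarge the active set and continue. All jumps are upward, so the path is stochastically increasing. Between enlargements, for weakly increasing $x$,
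\begin{equation} \label{eq:flow}
  \frac{\mathrm d}{\mathrm d v} \int_0^1 x\,(1-H_v) \de V
  = \sum_{\text{active } j<J} \frac{h_j(v)\, \g_j}{V_{j^+} - V_j} \int_{V_j}^{V_{j^+}} x \de V
  \geq \int x \g \de H_v ,
\end{equation}
with equality if $x$ is constant on each interval $[V_j,V_{j^+})$. Direct differentiation gives
\[
  \sigma_j'(v) = e^{-v} \Bigl[ \sum_{i \geq j} \g_i h_i(v) - C_j'(v) \Bigr].
\]
If $j$ is active, this vanishes, by the equality case of \eqref{eq:flow} for the indicator of $[V_j,1]$. So active indices remain active. There are fewer than $J$ enlargements, and the path is defined for all $v \geq 0$. Every point of $\Sigma_v$ is active from $v$ onward. Integrating \eqref{eq:flow} therefore gives \eqref{eq:speed} and its equality case.

\emph{The mixture.} From now on, let $m_j$ and $\sigma_j$ denote the limits as $v \to \infty$, and let $M_j = \sum_{i \geq j} m_i$. Then
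\[
  \sigma_j = \sum_{i \geq j} \psi_i m_i - V_j M_j \geq 0 .
\]
If $j$ is eventually active, then $\sigma_j=0$. Otherwise $m_j = g_j$. We know that $1$ is active and that $M_1 = 0$.

Suppose that $a<J$ is eventually active and $M_a=0$. Let $b$ be the next eventually active index. From $\sigma_a = M_a = 0$, we get $\sum_{i \geq a} (\psi_i - \psi_a) m_i = 0$. Using $\sigma_b=0$, this becomes
\begin{equation} \label{eq:block}
  \sum_{a<i<b} (\psi_i - \psi_a)\, g_i + (V_b - \psi_a)\, M_b = 0 .
\end{equation}
Since $V_b > V_a \geq \psi_a$, it follows that $M_b \leq 0$. If $b>a+1$, then
\[
  0 \leq \sigma_{b-1} = -\g_{b-1}\, g_{b-1} + (V_b - V_{b-1})\, M_b ,
\]
so $\g_{b-1} = M_b = 0$. But then $\psi_{b-1} = V_{b-1} > \psi_a$, which contradicts \eqref{eq:block}. Hence $b = a+1$, and \eqref{eq:block} gives $M_b=0$. By induction, every $M_j$ is $0$, and so is every $m_j$.
\end{proof}

\subsection{Proof of Proposition~\ref{res:varying}}

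Let $\g = \theta \g^\circ$ and $\psi(V) = V - \g(V)$. Both functions are continuous and nonnegative, and $\psi$ is weakly increasing.

\emph{The signal.} Let $G^N$ be the law of $V$ rounded down to the grid $V_j = (j-1)/N$, where $j = 1,\dots,N$. Put $V_{N+1}=1$ and $q_j = 1-G(V_j)$. Let $\hat R^N$ be the least concave, weakly increasing function above the points $(q_j, V_j q_j)$, and let $\bar\varphi^N_j$ be its slope on $[q_{j+1},q_j]$. These slopes are weakly increasing in $j$, and $0 \leq \bar\varphi_j^N \leq V_j$. Moreover,
\[
  \sum_{i \geq j} \bar\varphi_i^N \, (q_i - q_{i+1}) = \hat R^N(q_j) \geq V_j q_j .
\]
So Lemma~\ref{res:finite} applies to $G^N$ with $\g^N(V_j) = \theta (V_j - \bar\varphi^N_j)$. Call the resulting path $(H_v^N)$. The concave functions $\hat R^N$ converge uniformly to $\hat R$, so their derivatives converge almost everywhere. Hence $\int |\g^N - \g| \de G^N \to 0$.

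The equality case of \eqref{eq:speed}, with $x=1$, shows that $v \mapsto H_v^N$ is $1$-Lipschitz in $L^1[0,1]$. Distribution functions form a compact subset of $L^1[0,1]$, on which convergence is weak convergence. By the Arzel\`a--Ascoli theorem, along a subsequence $H_v^N \to H_v$ for every $v$. The limit path is $1$-Lipschitz and stochastically increasing, and $\int_0^\infty e^{-v} H_v \de v = G$. With standard exponential types, it is an ordered signal. It does not depend on $n$.

We have
\[
  \int_0^{v'} \!\! \int |\g^N - \g| \de H_s^N \de s \leq e^{v'} \! \int |\g^N - \g| \de G^N \to 0 .
\]
Therefore, for continuous $x$,
\begin{equation} \label{eq:limit}
  \int_v^{v'} \!\! \int x \g^N \de H_s^N \de s \;\to\; \int_v^{v'} \!\! \int x \g \de H_s \de s .
\end{equation}
So the limit path satisfies \eqref{eq:speed} for continuous, weakly increasing $x$. By taking pointwise limits, it does so for right-continuous, weakly increasing $x$. Any weakly increasing $x$ lies below its right-continuous version and agrees with it almost everywhere. Since $\g \geq 0$, inequality \eqref{eq:speed} holds for all weakly increasing $x$.

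\emph{An upper bound on revenue.} Take any mechanism and any bidder. By \eqref{eq:IC}, the function $U$ is Lipschitz. Fix a point $v$ at which it is differentiable, and let $x$ be the right-continuous version of $x_v$. By \eqref{eq:IC} and \eqref{eq:speed}, for $v'>v$,
\[
  U(v') - U(v) \geq \int_v^{v'} \!\! \int x \g \de H_s \de s .
\]
As $s \downarrow v$, almost every quantile of $H_s$ converges from above to the same quantile of $H_v$. The function $x\g$ is bounded and right-continuous, so the inner integral converges to $\int x \g \de H_v$. Thus $U'(v) \geq \int x_v \g \de H_v$, and
\[
  \E[U] = U(0) + \int_0^\infty e^{-v}\, U'(v) \de v \geq \E[\g(V)\, x_v(V)] .
\]
The bidder's expected payment is therefore at most $\E[\psi(V)\, x_v(V)]$. Summing over bidders, revenue is at most $\E[\psi(\hat V)]$. If $\theta<1$, then $\psi$ is strictly increasing and positive on $(0,1]$, so only an efficient mechanism can attain this bound.

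\emph{An efficient mechanism that attains the bound.} Define
\[
  x_v(V) = \max \{ x^*(V') : V' \in \Sigma_v,\; V' \leq V \},
  \qquad
  U(v) = \int_0^v \!\! \int x^* \g \de H_s \de s ,
\]
where the maximum of the empty set is $0$. Each $x_v$ is weakly increasing, lies below $x^*$, and equals $x^*$ on $\Sigma_v$. To implement this rule, select the bidder with the highest reported valuation and give him the good with probability $x_v(V)/x^*(V)$. Under truthful reports, this probability is almost surely $1$. So the allocation is efficient. The rent is $n \E[x^*(V) \g(V)] = \E[\g(\hat V)]$, and revenue is $\E[\psi(\hat V)]$. It remains to check \eqref{eq:IC}.

Suppose $v'<v$. Since $x_v = x^*$ on the support of $H_s$ for every $s \leq v$, inequality \eqref{eq:speed} gives
\[
  \int_0^1 x_v \, (H_{v'} - H_v) \de V \geq U(v) - U(v'),
\]
which is \eqref{eq:IC}.

Suppose $v'>v$. Define $x_v^N$ as we defined $x_v$, but from the set $\Sigma_v^N$ of the path $(H_s^N)$. By the equality case in Lemma~\ref{res:finite}, and because $x_v^N \leq x^*$,
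\[
  \int_0^1 x_v^N \, (H_v^N - H_{v'}^N) \de V \leq \int_v^{v'} \!\! \int x^* \g^N \de H_s^N \de s .
\]
By \eqref{eq:limit}, the right side converges to $U(v') - U(v)$. By weak convergence, each point of $\Sigma_v$ is a limit of points of $\Sigma_v^N$. Hence $\liminf_N x_v^N(V) \geq x_v(V')$ whenever $V'<V$, and so $\liminf_N x_v^N \geq x_v$ almost everywhere. The integrands on the left are nonnegative, so Fatou's lemma gives \eqref{eq:IC}.

\subsection{The greatest admissible function}

\begin{lem} \label{res:greatest}
The function $\g^*$ is Lipschitz, vanishes at $0$ and $1$, and is positive in between. It is admissible, and $\g \leq \g^*$ for every admissible $\g$.
\end{lem}

\begin{proof}
Write $\g^* = \min_s \Gamma_s$, where
\[
  \Gamma_s(V) =
  \begin{cases}
    \beta(s) + V - s & \text{if } V \geq s, \\
    [\beta(s) g(s) + G(s) - G(V)]/g(V) & \text{if } V \leq s .
  \end{cases}
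\]
For a Lipschitz function $\g$, the two monotonicity requirements in the definition of admissibility say that, almost everywhere,
\begin{equation} \label{eq:slopes}
  -1 - \g g'/g \;\leq\; \g' \;\leq\; 1 .
\end{equation}

Let $\g$ be admissible. It is bounded, and the monotonicity requirements bound its difference quotients from above and below. So it is Lipschitz and extends continuously to $[0,1]$. By \eqref{eq:slopes} and continuity, $-\g g' \leq 2g$, so $\g \leq \beta$ on $(0,1)$. The same holds at the endpoints, because $\g(V) \leq V$ and $G + \g g \leq 1$. Starting from $\g(s) \leq \beta(s)$, the monotonicity of $V - \g$ gives $\g \leq \Gamma_s$ to the right of $s$. The monotonicity of $G + \g g$ gives the same to the left. Hence $\g \leq \g^*$.

The minimum defining $\g^*$ is attained, since $\beta$ is lower semicontinuous. It is positive on $(0,1)$ and zero at the endpoints. We have $\g^* \leq \Gamma_0 \leq 1$ and $\Gamma_s \geq \beta(s) \min g / \max g$. So only those $s$ with $\beta(s) \leq \max g/\min g$ matter. The corresponding functions $\Gamma_s$ are uniformly Lipschitz, so $\g^*$ is Lipschitz.

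Let $\g^*$ be differentiable at $V \in (0,1)$, and let $s$ attain the minimum at $V$. The function $\Gamma_s$ is differentiable at $V$. This is true even if $s=V$, since both one-sided derivatives then equal $1$. Because $\Gamma_s$ touches $\g^*$ from above, the derivative of $\g^*$ at $V$ is either $1$ or $-1 - \g^* g'/g$. The second number is at most the first, since $0 \leq \g^*(V) \leq \Gamma_V(V) = \beta(V)$. So $\g^*$ satisfies \eqref{eq:slopes}. Given its values at the endpoints, it is admissible.
\end{proof}

\subsection{Proof of Proposition~\ref{res:common}}

\emph{The upper bound.} Take a signal with common support and an efficient optimal mechanism, with revenue $n\rho$. By efficiency and common support, there is a set $T$ of types, with probability one, on which every bidder's rule $x_v$ equals $x^*$ Lebesgue-almost everywhere. By \eqref{eq:IC}, for each bidder there is a constant $a$ such that
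\[
  U(v) = \int_0^1 x^* (1-H_v) \de V - a \qquad \text{for all } v \in T .
\]
His expected payment is $\int x^* \varphi \de G + a$.

Let $\mathcal K$ be the closed convex hull of $\{H_v : v \in T\}$ in $L^1[0,1]$. It is a compact set of distribution functions. Let $\mathcal X \subset L^1[0,1]$ be the convex set of weakly increasing interim allocation rules of symmetric static auctions. Define
\[
  \Phi(x,K) = \int x \varphi \de G + \int_0^1 x\,(1-K) \de V .
\]
Since $U \geq 0$, we have $\rho \leq \min_{K \in \mathcal K} \Phi(x^*,K)$. On the other hand, the seller can run any $x \in \mathcal X$ in the second period and charge the entry fee $\min_{K \in \mathcal K} \int x(1-K) \de V$. All types in $T$ accept. By optimality, $\rho \geq \sup_x \min_K \Phi(x,K)$.

The function $\Phi$ is continuous and affine in each argument, both sets are convex, and $\mathcal K$ is compact. So the supremum and the minimum can be exchanged \citep{Sion}. Thus there is some $K \in \mathcal K$ such that
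\[
  \Phi(x,K) \leq \rho \leq \Phi(x^*,K) \qquad \text{for all } x \in \mathcal X .
\]
Put $\g = (K-G)/g$ and $\psi = V - \g$, so that $\Phi(x,K) = \int x \psi \de G$. Then $x^*$ maximizes this integral over $\mathcal X$, and the maximum is $\rho$.

We claim that $\psi$ is weakly increasing on $(0,1)$. It is right-continuous, so it suffices to show that $\Psi(u) = \int_0^u \psi(G^{-1}(z)) \de z$ is convex. If not, there is an interval $(u_1,u_2)$ on which $\Psi$ lies strictly above its chord $\ell$. Modify the efficient auction by treating all valuations with quantiles in this interval as tied. This replaces $u^{n-1}$ on the interval by its average $\bar x$. Integrating by parts, the objective changes by
\[
  \int_{u_1}^{u_2} (\bar x - u^{n-1}) \de (\Psi - \ell)(u)
  = \int_{u_1}^{u_2} (\Psi - \ell)(u)\, (n-1) u^{n-2} \de u > 0,
\]
where we use $n \geq 2$. This contradiction proves the claim. Next, $\psi \geq 0$ on $(0,1)$, because if $\psi(r)<0$, then the reserve price $r$ would raise the objective. Finally, $G + \g g = K$ is a distribution function. So $\g$ is admissible. By Lemma~\ref{res:greatest}, the rent is
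\[
  \E[\hat V] - n\rho = \E[\g(\hat V)] \leq \E[\g^*(\hat V)] .
\]

\emph{The converse.} We first smooth $\g^*$. Its Bernstein polynomials $B_k$ vanish at $0$ and $1$, are positive in between, and converge uniformly to $\g^*$. The derivative $B_k'(V)$ is an average of the derivative of $\g^*$, with weights that concentrate at $V$, uniformly in $V$. The bounds in \eqref{eq:slopes} are continuous, so $B_k' \leq 1$ and $B_k' + B_k g'/g \geq -1 - o(1)$ uniformly. Given a target rent in $(0,\E[\g^*(\hat V)])$, let $\g = \theta_k B_k$, with $\theta_k$ chosen so that $\E[\g(\hat V)]$ equals the target. The numbers $\theta_k$ converge to a limit below $1$. So for $k$ large, on $[0,1]$ we have
\[
  \g' < 1 \qquad \text{and} \qquad (G + \g g)' > 0 .
\]
In particular, $K = G + \g g$ is a distribution function with a continuous, positive density.

Let $\phi_v$ be the flow of the differential equation $\mathrm dV/\mathrm dv = \g(V)$. Each $\phi_v$ is an increasing diffeomorphism of $[0,1]$. Let $v$ be standard exponential, and let $H_v = K \circ \phi_{-v}$. We have
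\[
  \frac{\mathrm d}{\mathrm d v} \Bigl[ e^{-v}\, G(\phi_{-v}(V)) \Bigr] = -e^{-v} H_v(V),
\]
so $\int_0^\infty e^{-v} H_v \de v = G$. Each $H_v$ has a continuous, positive density, and
\[
  \partial H_v(V)/\partial v = -\g(V)\, h_v(V) = -(\g K')(\phi_{-v}(V)) .
\]
This derivative is bounded, continuous, and strictly negative for $V \in (0,1)$. The virtual value is $V - \g(V)$, which is strictly increasing and positive on $(0,1]$. So the signal is regular, every optimal mechanism is efficient, and the rent is $\E[\g(\hat V)]$.

\subsection{Proof of Proposition~\ref{res:regular}}

We first show that $0 \leq \psi(v,V) \leq V$ for every regular signal. The upper bound is immediate. The lower bound adapts the proof of BP's Proposition~2. Suppose that $\psi(v_0,V_0)<0$ at an interior point, and fix $v_1 \in (\underline v, v_0)$. The virtual value is monotone, and the hazard rate is bounded away from zero on $[v_1,v_0]$. So there is some $\kappa>0$ such that $-\partial H_v(V)/\partial v \geq \kappa\, h_v(V)$ for $v \in [v_1,v_0]$ and $V \in (0,V_0]$. On this rectangle, the continuously differentiable function $P(v,V) = \int_0^V H_v(z) \de z$ satisfies $\partial P/\partial v + \kappa\, \partial P/\partial V \leq 0$. Hence $P(v,\kappa(v-v_1)) \leq P(v_1,0) = 0$ for $v$ slightly above $v_1$. This contradicts $h_v>0$.

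\emph{Part (i).} Let $\psi^N$ be the virtual value under the $N$th signal, and let $K^N$ be the valuation distribution of its lowest type. Pass to a subsequence along which the rent converges to its limit superior, the pair $(V,\psi^N)$ converges in law to some pair $(V,Z)$ in $[0,1]^2$, and $K^N$ converges weakly to some $K$.

Suppose that the support of $(V,Z)$ contains points $(V',Z')$ and $(V'',Z'')$ with $V'<V''$ and $Z'>Z''$. For large $N$, with probability bounded away from zero, one bidder is close to the second point and all the others are close to the first. An optimal mechanism does not give that bidder the good. So the loss of surplus is bounded away from zero, contrary to assumption. Hence no such points exist. Since $G$ has no atoms, $Z = \psi(V)$ almost surely for some nonnegative, weakly increasing, right-continuous function $\psi$.

For each signal in the sequence and each continuous function $\chi$, Fubini's theorem gives
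\begin{align*}
  \E[\chi(V)(V - \psi^N)]
  &= -\int_0^1 \chi(V) \int (1-F(v))\, \frac{\partial H_v(V)}{\partial v} \de v \de V \\
  &= \int_0^1 \chi \, (K^N - G) \de V .
\end{align*}
Passing to the limit, $K = G + (V - \psi) g$ almost everywhere, and hence on $(0,1)$ by right-continuity. So $V - \psi$ is admissible. Revenue, which equals $\E[\max_i \psi_i^N]$, converges to $\E[\psi(\hat V)]$. The rent therefore converges to $\E[\hat V - \psi(\hat V)]$. By Lemma~\ref{res:greatest}, this is at most $\E[\g^*(\hat V)]$.

\emph{Part (ii).} Optimal revenue is always at least $\E[\bar\varphi(\hat V)]$. So if the rent converges to $\E[\g^\circ(\hat V)]$, then the total surplus converges to $\E[\hat V]$. By part (i) and Proposition~\ref{res:common}, the supremum equals $\E[\g^\circ(\hat V)]$ if and only if
\begin{equation} \label{eq:compare}
  \E[\g^*(\hat V)] \geq \E[\g^\circ(\hat V)] .
\end{equation}

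We show that \eqref{eq:compare} holds if and only if $\g^\circ$ is admissible. If $\g^\circ$ is admissible, apply Lemma~\ref{res:greatest}. For the other direction, note that $G + \g^* g \leq 1$ means $V - \g^* \geq \varphi$. Hence
\[
  \int_p^1 (V - \g^*) \de G \geq p\,(1-G(p)) .
\]
As a function of $1-G(p)$, the left side is concave and weakly increasing. So it is at least $\hat R(1-G(p))$. Equivalently, $D(p) := \int_p^1 (\g^\circ - \g^*) \de G \geq 0$. Integrating by parts,
\[
  \E[\g^\circ(\hat V)] - \E[\g^*(\hat V)] = n \int_0^1 D \de x^* .
\]
Since $x^*$ is strictly increasing, \eqref{eq:compare} forces $D=0$. Then $\g^\circ = \g^*$, which is admissible.

It remains to determine when $\g^\circ$ is admissible. The function $V - \g^\circ = \bar\varphi$ is always nonnegative and weakly increasing. So the question is whether
\[
  K^\circ := G + \g^\circ g = 1 + (\varphi - \bar\varphi)\, g
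\]
is weakly increasing with values in $[0,1]$. On $[0,p^*]$, we have $\bar\varphi=0$, so $1 - K^\circ$ is the derivative of $p(1-G(p))$. Thus $K^\circ(0)=0$ and $K^\circ(p^*)=1$, and $K^\circ$ is weakly increasing on this interval exactly when $p(1-G(p))$ is concave there. On $[p^*,1]$, both $\varphi g$ and $\bar\varphi g$ integrate to $p^*(1-G(p^*))$. So $K^\circ \leq 1$ on this interval exactly when $\varphi = \bar\varphi$ there, in which case $K^\circ = 1$. Finally, $\varphi = \bar\varphi$ on $[p^*,1]$ exactly when the revenue curve is concave on $[0,1-G(p^*)]$, that is, when $\varphi$ is weakly increasing on $[p^*,1]$.

\end{document}
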